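# Testing whether a quantum state has zero discord: sample complexity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many copies are needed to decide whether an unknown state on $\mathbb C^N\otimes\mathbb C^d$ is classical-quantum in some unknown basis of $\mathbb C^N$, or is $\epsilon$-far in trace distance from every such state. For all $N,d\ge 2$ the answer is $\tilde\Theta(N^{3/2}d/\epsilon^2)$. No assumption is made on the spectrum or the marginals, and the lower bound holds even for separable states. It follows that testing whether two unknown $N$-dimensional states commute takes $\tilde\Theta(N^{3/2}/\epsilon^2)$ copies. The test estimates, at logarithmically many scales, the group commutator of random unitaries generated by the state.

## 1 Introduction

A bipartite state has zero discord if one of its parts can be measured in some orthonormal basis without changing the state [OZ01, HV01]. These are the classical-quantum states

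$$\rho=\sum_{i=1}^N p_i\,|e_i\rangle\langle e_i|\otimes\rho_i , \tag{1}$$

which describe a collection of $d$-dimensional states $\rho_i$ carrying a classical label. Fanizza, Salvia and Giovannetti [FSG23] showed that $\Theta(\sqrt N d/\epsilon^2)$ copies decide whether the $\rho_i$ are all equal, when the basis $\{e_i\}$ and the weights $p_i$ are known. They observed that their gain over general independence testing rests on the absence of discord, and they suggested studying testing problems beyond this structure.

In this work we ask for the cost of testing the structure (1) itself, when nothing about the state is known. The difficulty is that the basis is hidden. The states to be accepted form a non-convex set that contains the maximally mixed state, and the test has to work even with too few copies to learn a basis of $\mathbb C^N$.

### 1.1 Results

We are given $M$ copies of a state $\rho$ on $\mathbb C^N\otimes\mathbb C^d$, with $N,d\geq2$, and may measure them jointly. One of the following holds:

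- **Case A:** $\rho$ has the form (1) for some orthonormal basis $\{e_i\}$.
- **Case B:** $D_{\rm Tr}(\rho,\sigma):=\frac12\|\rho-\sigma\|_1>\epsilon$ for every $\sigma$ of the form (1), in any basis.

A test must accept in Case A and reject in Case B, each with probability larger than $2/3$.

**Theorem 1.1.** *For every $0<\epsilon<1$ there is a test that uses*
$$O\!\left(\frac{N^{3/2}d}{\epsilon^2}\,\log^4\frac{Nd}{\epsilon}\right)$$
*copies of $\rho$.*

**Theorem 1.2.** *There is a universal $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every test needs $\Omega(N^{3/2}d/\epsilon^2)$ copies. This remains true if $\rho$ is promised to be separable.*

The case $d=2$ settles a second problem.

**Corollary 1.3.** *Let $\rho_1,\rho_2$ be unknown states on $\mathbb C^N$ and $\epsilon\le\epsilon_0$. Consider deciding whether $[\rho_1,\rho_2]=0$, or $\frac12\sum_r D_{\rm Tr}(\rho_r,\sigma_r)>\epsilon$ for all commuting states $\sigma_1,\sigma_2$. Then $O(N^{3/2}\epsilon^{-2}\log^4(N/\epsilon))$ copies of each state suffice, and $\Omega(N^{3/2}/\epsilon^2)$ are necessary.*

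The following table places these results among related tasks.

| Task on $\mathbb C^N\otimes\mathbb C^d$ | Copies |
|---|---|
| Equality of the $\rho_i$ in (1), basis and weights known [FSG23] | $\Theta(\sqrt N d/\epsilon^2)$ |
| Form (1) in a given basis (from [BOW19]) | $O(Nd/\epsilon^2)$ |
| Being a product state [Yu19] | $O(Nd/\epsilon^2)$ |
| **Zero discord (this work)** | $\tilde\Theta(N^{3/2}d/\epsilon^2)$ |
| Tomography [HHJ+17, OW16] | $\Theta(N^2d^2/\epsilon^2)$ |

For $N=d$, the exponent of discord testing is $5/2$, against $2$ for product testing and $4$ for tomography.

Theorem 1.1 is proved in Sec. 3. Zero discord means that certain $N\times N$ matrices $X_\alpha$ built from $\rho$ commute. The commutators $[X_\alpha,X_\beta]$ are awkward to estimate, because their fluctuations grow with the distances between the $\rho_i$. We use instead the group commutator of the unitaries $e^{isX(g)}$ and $e^{isX(h)}$, where $X(g)$ and $X(h)$ are random combinations of the $X_\alpha$. Its mean squared distance from the identity has an unbiased estimator whose variance in Case A is bounded independently of $\rho$, $N$ and $d$. The main work is to show that every state in Case B is exposed at some scale $s$.

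Theorem 1.2 is proved in Sec. 4. We plant about $N/4$ small blocks in random orthogonal planes, and replace classical blocks by non-classical ones one at a time. The two kinds of block have the same first three moments, so each replacement changes the input very little.

### 1.2 Motivation of the setting

**Certifying a classical record.** Suppose that an apparatus interacts with a system and is meant to store an outcome, but the basis in which it does so is not calibrated. The joint state has the form (1) exactly when the record can be read without disturbance. It is also exactly when the correlations can be broadcast on the side of the apparatus (see [PHH08] for local broadcasting). Our theorems give the cost of checking this. By the table, not knowing the basis costs a factor of order at least $\sqrt N$.

**Two uncharacterized sources.** Two states can be broadcast by one channel if and only if they commute [BCF+96]. Corollary 1.3 thus gives the cost of deciding whether a pair of sources is classical. This is polynomially more than the $\Theta(N/\epsilon^2)$ copies that decide whether they are equal, and polynomially less than tomography.

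### 1.3 Related work

#### 1.3.1 Detection of discord

Dakić, Vedral and Brukner [DVB10] characterized zero discord by a commutation condition and introduced the geometric discord. Yu, Zhang, Chen and Oh [YZCO11] found a four-copy observable whose mean vanishes exactly on the states (1). Wagner and Galvão [WG26] gave a fourth-order criterion for commutativity of two states. Carmeli et al. [CHK+16] counted the measurement outcomes needed to decide the property from exact statistics. These works give exact criteria. We know of no earlier bounds on the sample complexity beyond those inherited from tomography and from mixedness testing.

#### 1.3.2 Quantum state testing

Mixedness and identity testing take a number of copies linear in the dimension [OW15, BOW19]. Independence testing is treated in [Yu19], and lower bounds for separability testing in [BO19]. Moment matching has recently given nearly quadratic lower bounds for spectral properties [FOW26]. The $\chi^2$ calculation in Sec. 4 follows the quantum Ingster–Suslina method of O'Donnell and Wadhwa [OWa25].

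From [BOW19, FSG23] we take the plan of passing through the Hilbert–Schmidt distance, and from [FSG23] the use of a Poisson number of copies. Our variance formula is a quantum version of the Poisson chaos expansion [LP11]. Related decompositions for a fixed number of copies appear in [GB10, DFMO25].

#### 1.3.3 Almost commuting matrices

Dimension-free Hilbert–Schmidt bounds for almost commuting contractions are proved in [Gle10, FK10, BK26]. They depend on the number of matrices, which for us is $d^2$. We therefore prove the estimate that we need in Appendix B. Its first step is an entropy argument in the spirit of correlation rounding [RT12, BH13]. Its second step is a greedy orthogonalization, reminiscent of Bourgain's construction of well-localized bases [Bou88]. Appendix C uses matrix forms of the Bianchi and Bochner identities of gauge theory.

## 2 Preliminaries

### 2.1 Distance from classical-quantum states

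We write $\|\cdot\|_p$ for Schatten norms and $\langle P,Q\rangle={\rm Tr}[P^*Q]$. For a tuple of matrices, $\|Z\|^2=\sum_\alpha\|Z_\alpha\|_2^2$, and $Z(g)=\sum_\alpha g_\alpha Z_\alpha$. Linear maps act on tuples entry by entry. For a tuple $X$ of Hermitian $N\times N$ matrices, define

$$F(X)=\big([X_\alpha,X_\beta]\big)_{\alpha,\beta},\qquad {\rm dist}(X)=\min_e\|X-\Delta_eX\|,$$

where $\Delta_e$ is dephasing in the orthonormal basis $e$ of $\mathbb C^N$. Thus ${\rm dist}(X)$ is the distance from $X$ to the commuting Hermitian tuples.

Fix a Hermitian orthonormal basis $E_1,\dots,E_m$ of the $d\times d$ matrices, with $m=d^2$. Then $\sum_\alpha E_\alpha\otimes E_\alpha$ is the swap operator. The tuple of a state is defined by

$$\rho=\sum_\alpha X_\alpha\otimes E_\alpha .$$

We have $\|X\|=\|\rho\|_2\le1$ and ${\rm dist}(X)=\min_e\|\rho-\Delta_e\rho\|_2$, where $\Delta_e$ acts on the first factor. So ${\rm dist}(X)^2$ is the geometric discord. It vanishes in Case A. Since $\|\cdot\|_1\le\sqrt{Nd}\,\|\cdot\|_2$,

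$$D_{\rm Tr}(\rho,\Delta_e\rho)>\epsilon\ \text{ for all } e\quad\Longrightarrow\quad{\rm dist}(X)^2\ge\frac{\epsilon^2}{Nd}. \tag{2}$$

**Lemma 2.1.** *There is $\tau\ge0$ with $\rho\le\tau\otimes I$ and ${\rm Tr}\,\tau\le R:=1+\sqrt{Nd}\;{\rm dist}(X)$.*

*Proof.* Take an optimal basis $e$ and put $\zeta=\rho-\Delta_e\rho$. The state $\Delta_e\rho$ is bounded by its first marginal tensored with $I$. Averaging over the $d^2$ Weyl operators shows that $P\le d\,({\rm Tr}_2P)\otimes I$ for every $P\geq0$. Apply this to $\zeta^2$ and take square roots:
$$\zeta\le|\zeta|\le\sqrt d\,({\rm Tr}_2\zeta^2)^{1/2}\otimes I .$$
Finally, ${\rm Tr}[({\rm Tr}_2\zeta^2)^{1/2}]\le\sqrt N\|\zeta\|_2$. ∎

### 2.2 Gaussian variables

Throughout, $g$ and $h$ are independent standard Gaussian vectors in $\mathbb R^m$. Besides integration by parts, we use three standard facts [Jan97].

1. A product of Gaussian coordinates is a sum over partial pairings. Each term is the product of the covariances of the pairs and the Wick product $:\cdots:$ of the unpaired factors.
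2. (Bessel's inequality.) Let $f$ be a Hilbert space valued function of a standard Gaussian vector $x$. Then
$$\sum_{a_1,\dots,a_r}\big\|\mathbb E[f:\!x_{a_1}\cdots x_{a_r}\!:]\big\|^2\le r!\;\mathbb E\|f\|^2 .$$
3. For Hilbert space valued Gaussian polynomials of degree at most two, the $L^4$ norm is at most a universal constant times the $L^2$ norm.

## 3 Upper bound on the sample complexity

We prove a statement about the geometric discord.

**Theorem 3.1.** *Let $0<\delta\le1/(Nd)$. There is a test that distinguishes ${\rm dist}(X)=0$ from ${\rm dist}(X)^2\ge\delta$, with error probability at most $1/5$, using*
$$O\!\left(\frac{\sqrt N}{\delta}\,\log^{3/2}\!N\;\log^{5/2}\frac N\delta\right)$$
*copies of $\rho$.*

By (2), Theorem 1.1 follows with $\delta=\epsilon^2/(Nd)$. The upper bound in Corollary 1.3 follows by using the state $\frac12\sum_{r=1}^2\rho_r\otimes|r\rangle\langle r|$, since $\Delta_e\rho_1$ and $\Delta_e\rho_2$ commute for every $e$.

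### 3.1 Building the estimator

For a Hermitian tuple $X$, define

$$W_X=e^{iX(g)}e^{iX(h)}e^{-iX(g)}e^{-iX(h)},\qquad G(X)=\mathbb E\|W_X-I\|_2^2=2N-2\,\mathbb E\,{\rm Tr}\,W_X .$$

The last equality holds because exchanging $g$ and $h$ turns $W_X$ into $W_X^*$. If $X$ commutes, then $G(sX)=0$ for all $s$.

Fix $s>0$. The last expression for $G(sX)$ extends to an entire function $f_s$ of the matrix $\rho$. Write its Taylor expansion at a Hermitian matrix $\omega$ as

$$f_s(\omega+\zeta)=\sum_{j\ge0}{\rm Tr}\big[\mathsf K^{(j)}_\omega\,\zeta^{\otimes j}\big],$$

where $\mathsf K^{(j)}_\omega$ commutes with the permutations of the $j$ copies. This determines the kernels. They are Hermitian, since $f_s$ is real on Hermitian matrices.

For $\mu>0$, draw $M$ from the Poisson distribution of mean $\mu$, and measure on $\rho^{\otimes M}$ the observable

$$\mathcal G_{s,M}=\sum_{k=1}^M\mu^{-k}\sum_{\substack{a_1,\dots,a_k\in[M]\\ \text{distinct}}}\mathsf K^{(k)}_0(a_1,\dots,a_k). \tag{3}$$

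The arguments list the copies on which the kernel acts. Call the outcome $\mathcal G_s$.

**Proposition 3.1 (Unbiasedness).** $\mathbb E[\mathcal G_s]=G(sX)$.

*Proof.* The number of ordered $k$-tuples of distinct copies has mean $\mu^k$. Hence $\mathbb E[\mathcal G_s]=\sum_{k\geq1}{\rm Tr}[\mathsf K_0^{(k)}\rho^{\otimes k}]=f_s(\rho)$, since $f_s(0)=0$. The sums converge absolutely because $f_s$ is entire. ∎

**Proposition 3.2 (Bound on the variance).** *Let $R$ be as in Lemma 2.1 and $\nu=64s^2R/\mu$. If $\nu\le1/2$, then*
$${\rm Var}[\mathcal G_s]\le\nu\,G(sX)+8\nu^2 .$$

*Proof.* See Appendix A. ∎

### 3.2 From commutators to distance

Two deterministic results connect $G$ with ${\rm dist}$. Put $\Lambda=\sqrt{N\ln^3N}$.

**Proposition 3.3.** *Every Hermitian tuple $Y$, of any length, satisfies ${\rm dist}(Y)^2\le7\Lambda\,\|F(Y)\|$.*

*Proof.* See Appendix B. ∎

A tuple may have large commutators and still be close to one with small commutators. We therefore introduce

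$$\kappa(X)^2=\min_Y\Big\{\|X-Y\|^2+\tfrac12\|F(Y)\|^2\Big\}, \tag{4}$$

where $Y$ ranges over Hermitian tuples. Trying $Y=0$, and trying twice a minimizer, gives

$$\kappa(X)\le\|X\|,\qquad\kappa(2X)\le4\kappa(X). \tag{5}$$

Applying Proposition 3.3 to a minimizer gives ${\rm dist}(X)^2\le2\kappa(X)^2+14\sqrt2\,\Lambda\,\kappa(X)$. As $\Lambda>0.8$,

$$\kappa(X)\le1\quad\Longrightarrow\quad{\rm dist}(X)^2\le23\Lambda. \tag{6}$$

**Proposition 3.4.** *There are universal constants $\kappa_0,c>0$ with the following property. If $\kappa(X)\le\kappa_0$, and $k_0\ge0$ is an integer with $2^{k_0}\ge2\|X\|$, then*
$$\sum_{k=0}^{k_0}4^k\,G(2^{-k}X)\ \ge\ c\,\kappa(X)^2 .$$

*Proof.* See Appendix C. ∎

We may assume that $\kappa_0\le1/2$ and that $\kappa_0$ is an integer power of two.

### 3.3 The test

*Proof of Theorem 3.1.* Let $S$ be the smallest power of two with $S^2>23\Lambda/\delta$. Let $\mathcal S$ be the set of powers of two in $[\kappa_0,S]$, and let $L=|\mathcal S|=O(\log(N/\delta))$. Put $\mu=CL^{3/2}S^2$ for a large universal constant $C$.

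For each $s\in\mathcal S$, measure $\mathcal G_s$ on a fresh batch of copies. Reject if, for some $s$,

$$\mathcal G_s>\vartheta_s:=9\sqrt L\cdot\frac{64s^2}{\mu}.$$

*Suppose that ${\rm dist}(X)=0$.* Then $G(sX)=0$ and $R=1$. By Propositions 3.1 and 3.2 and Chebyshev's inequality, each scale rejects with probability at most $8/(81L)$. The test rejects with probability less than $1/10$.

*Suppose that ${\rm dist}(X)^2\ge\delta$.* By (5), $\kappa(\kappa_0X)\le\kappa_0$. By (6) and the choice of $S$, $\kappa(SX)>\kappa_0$. So there is $t\in\mathcal S$ with $\kappa(tX)\le\kappa_0<\kappa(2tX)$, and then (5) gives

$$\kappa_0/4<\kappa(tX)\le\kappa_0 .$$

Apply Proposition 3.4 to $tX$ with $2^{k_0}=t/\kappa_0\ge2\|tX\|$. We obtain $s\in\mathcal S$ with $s\le t$ and

$$G:=G(sX)\ge\frac{c_1s^2}{Lt^2},\qquad c_1=\frac{c\kappa_0^2}{16}.$$

The same scale $t$ controls the variance. Indeed, (6) applied to $tX$ gives ${\rm dist}(X)^2\le\delta S^2/t^2$. Since $Nd\delta\le1$, we get $R\le2S/t$. At the scale $s$ we therefore have

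$$\nu\le\frac{128S^2}{\mu}\le\frac12,\qquad\frac\nu G\le\frac{128LSt}{c_1\mu}\le\frac{128}{c_1C\sqrt L}.$$

For $C$ large, this implies $\vartheta_s\le9\sqrt L\,\nu\le G/2$ and ${\rm Var}[\mathcal G_s]\le G^2/40$. By Chebyshev's inequality, this scale rejects with probability at least $9/10$.

The expected number of copies is $L\mu$. Given $\lceil10L\mu\rceil$ copies, we run out with probability at most $1/10$, by Markov's inequality. Finally, $L\mu=O(L^{5/2}\Lambda/\delta)$. ∎

## 4 Lower bound on the sample complexity

Let $q=\lfloor d/2\rfloor\ge d/3$, and fix two orthogonal $q$-dimensional coordinate subspaces of $\mathbb C^d$. Consider a symmetric $q\times q$ matrix whose entries on and above the diagonal are independent and uniform in $\{\pm q^{-1/2}\}$. There is a universal $C_0$ such that its operator norm is at most $C_0$ with probability at least $1/2$ [Ver18, Sec. 4.4].

Let $H_1,H_2$ be independent matrices of this kind, conditioned on that event, and supported on the first and second subspace respectively. Each has the same law as its negative, and $\|H_r\|_2^2=q$.

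For an isometry $J:\mathbb C^2\to\mathbb C^N$, define *blocks* of two types using Pauli matrices:

$$Z^{(0)}=J\sigma_zJ^*\otimes H_1+J\sigma_zJ^*\otimes H_2,\qquad Z^{(1)}=J\sigma_zJ^*\otimes H_1+J\sigma_xJ^*\otimes H_2 .$$

Let $b=\lceil N/4\rceil\le N/2$. Let $J_1,\dots,J_b$ be formed by disjoint pairs of columns of a Haar random unitary. Build blocks $Z_1,\dots,Z_b$ on these isometries, with independent matrices $H_r$, and put

$$\rho=\frac{1}{Nd}\Big(I+\gamma\sum_{l=1}^bZ_l\Big),\qquad\gamma=25C_0\epsilon. \tag{7}$$

The blocks are traceless and have orthogonal supports, and each has norm at most $C_0$. So $\rho$ is an invertible state for $\epsilon\le\epsilon_0:=1/(50C_0^2)$.

The state $\rho$ is block diagonal with respect to the two subspaces of $\mathbb C^d$ and their complement. Each of these parts is classical on $\mathbb C^N$ in a suitable basis, so $\rho$ is separable. If all blocks have type $0$, one basis serves for all parts and $\rho$ is in Case A.

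**Lemma 4.1.** *If all blocks have type $1$, then $\rho$ is in Case B.*

*Proof.* Let $Z=\sum_lZ_l$, so that $\|Z\|_2^2=4bq$. For a unit vector $v\in\mathbb C^N$ put $w(v)=\sum_l\|J_l^*v\|^2\le1$. The Bloch vector of $J_l^*v$ has length $\|J_l^*v\|^2$, so the partial expectation satisfies $\|\langle v|Z|v\rangle\|_2\le\sqrt q\,w(v)$. For every basis $e$,

$$\|\Delta_eZ\|_2^2\le q\sum_iw(e_i)=2bq .$$

Hence $O=Z-\Delta_eZ$ has $\|O\|_2^2\ge2bq\ge Nd/6$ and $\|O\|_\infty\le2C_0$. If $\sigma$ has the form (1) in the basis $e$, then ${\rm Tr}[O\sigma]=0$. On the other hand, ${\rm Tr}[O\rho]=\gamma\|O\|_2^2/(Nd)\ge\gamma/6$. Therefore $D_{\rm Tr}(\rho,\sigma)\ge\gamma/(24C_0)>\epsilon$. ∎

Now let $J$ be a Haar random isometry into a subspace of dimension $n\ge\max\{2,N/2\}$, and define
$$\Xi_k=\mathbb E\,(Z^{(1)})^{\otimes k}-\mathbb E\,(Z^{(0)})^{\otimes k}.$$

**Lemma 4.2.** *We have $\Xi_k=0$ for $k\le3$ and for odd $k$. For even $k\ge4$,*
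$$\|\Xi_k\|_2^2\le160\;k!\;16^k\,N^{-2-k/2}.$$

*Proof.* Odd moments vanish by sign symmetry. For $k=2$, the terms containing both $H_1$ and $H_2$ vanish for the same reason. The other terms agree because $J\sigma_xJ^*$ and $J\sigma_zJ^*$ have the same law.

Let $k\ge4$ be even, and let $Z,Z'$ be independent blocks of the same type. Then $\|\mathbb EZ^{\otimes k}\|_2^2=\mathbb E({\rm Tr}[ZZ'])^k$. The trace is a sum of eight terms $\pm|\langle u,u'\rangle|^2\,{\rm Tr}[H_rH_r']$. In each term, $u,u'$ are independent uniform unit vectors in $\mathbb C^n$, independent of the matrices. We have

$$\mathbb E|\langle u,u'\rangle|^{2k}=\frac{k!}{n(n+1)\cdots(n+k-1)}\le\frac{\sqrt{24\,k!}}{n^{2+k/2}} ,$$

where we bounded the first four factors below by $n$, and the others by $n+i\ge\sqrt{n(i+1)}$.

Fix $H_r'$. Before conditioning $H_r$, the variable ${\rm Tr}[H_rH'_r]$ is a Rademacher sum of variance at most $2$. Its $k$-th moment is at most the Gaussian one, and conditioning at most doubles it. So

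$$\mathbb E({\rm Tr}[H_rH_r'])^k\le2\cdot2^{k/2}(k-1)!!\le2\cdot2^{k/2}\sqrt{k!}.$$

Minkowski's inequality and $n\ge N/2$ give $\|\mathbb EZ^{\otimes k}\|_2^2\le40\,k!\,16^kN^{-2-k/2}$. The triangle inequality completes the proof. ∎

Let $\Omega_l=\mathbb E\,\rho^{\otimes M}$, where the first $l$ blocks in (7) have type $1$ and the others have type $0$.

**Lemma 4.3.** *If $x:=16M\gamma^2/(N^{3/2}d)\le1/10$, then $\|\Omega_l-\Omega_{l-1}\|_1\le0.14/N$ for $1\leq l\leq b$.*

*Proof.* By convexity it suffices to prove the bound conditionally on all blocks except the $l$-th, including their isometries. Then $J_l$ is Haar random in a subspace of dimension $n=N-2(b-1)\ge\max\{2,N/2\}$.

Write $\rho=\rho_*+\gamma Z_l/(Nd)$. The state $\rho_*$ is fixed, and it acts as $I/(Nd)$ on that subspace tensored with $\mathbb C^d$. The difference of the two conditional averages is

$$\Theta=\sum_{T\subseteq[M]}\Big(\frac\gamma{Nd}\Big)^{|T|}\,\Xi_{|T|}\otimes\rho_*^{\otimes(M-|T|)},$$

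where $\Xi_{|T|}$ acts on the copies in $T$. By Cauchy–Schwarz, $\|\Theta\|_1^2\le{\rm Tr}[\Theta\,(\rho_*^{-1})^{\otimes M}\,\Theta]$. Terms with different sets $T$ are orthogonal in this expression, because ${\rm Tr}Z_l=0$. Also $\rho_*^{-1}Z_l=Nd\,Z_l$. By Lemma 4.2,

$$\|\Theta\|_1^2\le\sum_k\binom Mk\Big(\frac{\gamma^2}{Nd}\Big)^k\|\Xi_k\|_2^2\le\frac{160}{N^2}\sum_{k\ge4}x^k\le\frac{0.018}{N^2}.\qquad∎$$

*Proof of Theorem 1.2.* If $M\le N^{3/2}d/(160\gamma^2)$, summing Lemma 4.3 over $l$ gives $\|\Omega_b-\Omega_0\|_1\le0.07$. A test accepts $\Omega_0$ with probability above $2/3$. By Lemma 4.1 it accepts $\Omega_b$ with probability below $1/3$. This requires $\|\Omega_b-\Omega_0\|_1>2/3$, a contradiction. ∎

*Proof of the lower bound in Corollary 1.3.* For $d=2$, the states (7) have the form $\frac12\sum_r\rho_r\otimes|r\rangle\langle r|$. The pair $(\rho_1,\rho_2)$ commutes for blocks of type $0$. For blocks of type $1$, it is $\epsilon$-far from commuting pairs by Lemma 4.1.

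Measuring the second factor of $20M$ copies yields at least $M$ copies of each $\rho_r$, except with probability $5/81$, by Chebyshev's inequality. A test for pairs thus separates the acceptance probabilities of $\Omega_0$ and $\Omega_b$ by more than $1/3-10/81>0.07$. So $20M>N^{3/2}d/(160\gamma^2)$. ∎

## 5 Structure of the measurement

The observable (3) depends only on $s$, $\mu$ and $M$. As shown in Appendix A, each kernel $\mathsf K_0^{(k)}$ is a combination of operators that cyclically permute $k$ copies of $\mathbb C^N$ and swap the copies of $\mathbb C^d$ in pairs. The measurement is therefore invariant under local changes of basis, and it never attempts to find $\{e_i\}$.

Since $G(sX)=s^4\|F(X)\|^2+O(s^6)$, the leading term of (3) is proportional to the symmetrized four-copy witness of [YZCO11]. The higher terms are what make the variance bound independent of the state in Case A. We make no claim about the gate complexity of the measurement.

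## 6 Conclusions and remarks

Zero discord can be tested with $\tilde\Theta(N^{3/2}d/\epsilon^2)$ copies, and commutativity of two states with $\tilde\Theta(N^{3/2}/\epsilon^2)$ copies. The polynomial dependence on every parameter is optimal.

We have not determined whether logarithmic factors are necessary. They cannot be removed entirely from Proposition 3.3. The $2k$ single-qubit operators $\sigma_x,\sigma_z$ on $k=\log_2N$ qubits have ${\rm dist}^2=kN$ and $\|F\|^2=8kN$, so a factor of order $\sqrt{N\log N}$ is needed there.

It also remains open to find an efficient circuit for the test, and to obtain the optimal dependence on the number of states when testing commutativity of a large collection in the sampling model of [FSG23].

## A Proof of Proposition 3.2

For an operator $Q$ on $j$ copies, put $\|Q\|_\rho^2={\rm Tr}[\rho^{\otimes j}Q^*Q]$. This is a seminorm, and averaging $Q$ over permutations of the copies does not increase it.

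### A.1 Bounds on the kernels

**Lemma A.1.** *Let $\mathcal V$ be an operator on $(\mathbb C^N)^{\otimes j}$ depending on $(g,h)$, with $\mathbb E\|\mathcal V\|_\infty^2\le w^2$. Let each of $z_1,\dots,z_j$ stand for $g$ or $h$, and put*
$$Q=\mathbb E[\mathcal V\otimes E(z_1)\otimes\dots\otimes E(z_j)].$$
*Then $\|Q\|_\rho\le w\,2^j\sqrt{j!\,R^j}$. For $j=1$, we have $\|Q\|_\rho\le w\sqrt R$.*

*Proof.* Expand the product of Gaussian coordinates over partial pairings. A pair $\{a,b\}$ contributes the swap of the corresponding copies of $\mathbb C^d$ if $z_a$ and $z_b$ are the same vector, and zero otherwise.

Consider a pairing that leaves $r$ positions $a_1,\dots,a_r$ unpaired. Its term, if nonzero, is a product of swaps tensored with

$$Q'=\sum_{\vec\alpha}\mathcal V_{\vec\alpha}\otimes E_{\alpha_1}\otimes\dots\otimes E_{\alpha_r},\qquad\mathcal V_{\vec\alpha}=\mathbb E\big[\mathcal V:\!z_{a_1,\alpha_1}\cdots z_{a_r,\alpha_r}\!:\big].$$

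The swaps cancel when we multiply the term by its adjoint. The partial trace of $Q'^*Q'$ over the $r$ unpaired copies of $\mathbb C^d$ is $\sum_{\vec\alpha}\mathcal V_{\vec\alpha}^*\mathcal V_{\vec\alpha}$. By Bessel's inequality, applied to $\mathcal V\phi$ for each unit vector $\phi$, this is at most $r!\,w^2I$.

Now use $\rho\le\tau\otimes I$ from Lemma 2.1 on each unpaired copy. The term has seminorm at most $w\sqrt{r!\,R^r}$. This proves the claim for $j=1$.

In general, there are $j!/(2^kk!\,r!)$ pairings with $k$ pairs, where $r=j-2k$. Since $\sqrt{(2k)!}\le2^kk!$,

$$\frac{j!}{2^kk!\sqrt{r!}}=\sqrt{j!}\,\binom j{2k}^{1/2}\frac{\sqrt{(2k)!}}{2^kk!}\le\sqrt{j!}\,\binom j{2k}.$$

Sum over $k$ and use $R\ge1$. ∎

For a matrix $\zeta$ on $\mathbb C^N\otimes\mathbb C^d$, write $\zeta(z)={\rm Tr}_2[\zeta\,(I\otimes E(z))]$. Apply the Dyson expansion to the four exponentials in $f_s(\omega+\zeta)$. For $j\ge1$, the term of degree $j$ in $\zeta$ is

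$$-2(is)^j\int_{0<t_1<\dots<t_j<4}\pm\,\mathbb E\,{\rm Tr}\big[V_0\,\zeta(z_1)\,V_1\cdots\zeta(z_j)\,V_j\big]\,dt .$$

The sign and the choice of each $z_a\in\{g,h\}$ depend only on $t$. The $V_a$ are unitaries depending on $\omega,s,g,h,t$.

The trace equals ${\rm Tr}[(\mathcal V\otimes E(z_1)\otimes\dots\otimes E(z_j))\,\zeta^{\otimes j}]$, where $\mathcal V$ is a cyclic shift times a tensor product of unitaries. The domain of integration has volume $4^j/j!$. Lemma A.1 with $w=1$ gives

$$\|\mathsf K_\rho^{(j)}\|_\rho^2\le\frac{4\,(64s^2R)^j}{j!}. \tag{8}$$

For $j=1$ we need more. Put $W=W_{sX}$ and differentiate $\mathbb E\|W-I\|_2^2$ in Hermitian directions. This gives $\mathsf K_\rho^{(1)}=Q+Q^*$, with

$$Q=is\int_0^4\pm\,\mathbb E\big[V_1(W-I)^*V_0\otimes E(z)\big]\,dt .$$

Lemma A.1 applies to the integrand and to its adjoint with $w^2=G(sX)$. Hence

$$\|\mathsf K_\rho^{(1)}\|_\rho^2\le64s^2R\;G(sX). \tag{9}$$

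At $\omega=0$, all $V_a$ are the identity and $\mathcal V$ is not random. Only complete pairings contribute, so the odd kernels vanish and

$$\|\mathsf K_0^{(2k)}\|_\infty\le2\,\frac{(4s)^{2k}(2k-1)!!}{(2k)!}=\frac{2\,(8s^2)^k}{k!}. \tag{10}$$

### A.2 The second moment

Let $\mathsf K_{k|j}$ be obtained from $\mathsf K_0^{(k)}$ by taking the expectation of $k-j$ copies in the state $\rho$. Re-expanding the Taylor series at $\rho$ gives $\mathsf K_\rho^{(j)}=\sum_k\binom kj\mathsf K_{k|j}$.

In the square of (3), consider pairs of tuples of lengths $k$ and $l$ with exactly $j$ copies in common. Each pair contributes $\mu^{-k-l}\,{\rm Tr}[\rho^{\otimes j}\mathsf K_{k|j}\mathsf K_{l|j}]$. The mean number of such pairs is $\binom kj\binom lj\,j!\,\mu^{k+l-j}$. Therefore

$$\mathbb E[\mathcal G_s^2]=\sum_{j\ge0}\frac{j!}{\mu^j}\,\|\mathsf K_\rho^{(j)}\|_\rho^2 . \tag{11}$$

To justify the rearrangement, put $c_j=\sum_k\binom kj\|\mathsf K_0^{(k)}\|_\infty$. By (10), for every $r>0$,
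$$c_j\le2e^{8s^2(1+r)^2}r^{-j}\le2e^{16s^2}e^{16s^2r^2}r^{-j}.$$
For $j\geq1$, the choice $r^2=j/(32s^2)$ gives $j!\,\mu^{-j}c_j^2\le4e^{32s^2}(32es^2/\mu)^j$. This is summable, because $\mu\ge128s^2$.

The term $j=0$ in (11) is $G(sX)^2$. By (8) and (9),

$${\rm Var}[\mathcal G_s]\le\nu\,G(sX)+4\sum_{j\ge2}\nu^j\le\nu\,G(sX)+8\nu^2 .\qquad∎$$

## B Proof of Proposition 3.3

A *labelled frame* is a finite family of vectors $v_l\in\mathbb C^N$ with $\sum_l|v_l\rangle\langle v_l|=I$, together with labels $y_l\in\mathbb R^m$. Its *cost* for the tuple $Y=(Y_1,\dots,Y_m)$ is

$$\eta=\sum_{l,\alpha}\|(Y_\alpha-y_{l\alpha})v_l\|^2 .$$

The proposition follows by combining the next two lemmas. We write $F=F(Y)$ and $D_\alpha=[Y_\alpha,\,\cdot\,]$. The maps $D_\alpha$ are self-adjoint for the Hilbert–Schmidt inner product. The map $\mathcal L=\sum_\alpha D_\alpha^2$ satisfies $\langle Y,\mathcal LY\rangle=\|F\|^2$.

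### B.1 A frame of small cost

**Lemma B.1.** *There is a labelled frame with $\eta\le3.3\sqrt{N\ln N}\,\|F\|$.*

*Proof.* If $F=0$, use a common eigenbasis. Otherwise, fix $T>0$. Choose an integer $k$ so large that $\theta=\sqrt{Tm/k}$ satisfies $\theta\|Y_\alpha\|_\infty\le1/2$ for all $\alpha$. Define the Kraus operators

$$K_{\alpha,\pm}=\sqrt{(I\pm\theta Y_\alpha)/(2m)}.$$

For a word $\omega$ of length $j$ in these indices, let $K_\omega=K_{\omega_j}\cdots K_{\omega_1}$. Summing over words of length $j$ gives $\sum K_\omega^*K_\omega=\sum K_\omega K_\omega^*=I$. Put $p_\omega=\|K_\omega\|_2^2/N$ and $\hat K_\omega=K_\omega/\|K_\omega\|_2$.

*Disturbance.* Let $\Psi=\sum_{\alpha,\pm}K_{\alpha,\pm}\,\cdot\,K_{\alpha,\pm}$, an average of $m$ channels. In an eigenbasis of $Y_\alpha$, the $\alpha$-th channel multiplies the entry with eigenvalues $a,a'$ by
$$\cos\tfrac12(\arcsin\theta a-\arcsin\theta a').$$
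This number lies in $[0,1]$ and is at least $1-\theta^2(a-a')^2/6$. So $0\le\Psi\le1$ and $1-\Psi\le\theta^2\mathcal L/(6m)$, as operators on Hilbert–Schmidt space.

Put $e_{\omega\alpha}=\|[Y_\alpha,\hat K_\omega]\|_2^2$. For words of length $j\le k$,

$$N\sum_{\omega,\alpha}p_\omega e_{\omega\alpha}=2\langle Y,(1-\Psi^j)Y\rangle\le2k\langle Y,(1-\Psi)Y\rangle\le\frac T3\|F\|^2 . \tag{12}$$

*Information.* Regard $\hat K_\omega$ as a pure state on $\mathbb C^N\otimes\mathbb C^N$, with left and right multiplication acting on the first and second factor. Appending a letter amounts to choosing $\alpha$ uniformly and measuring the first factor with effects $(I\pm\theta Y_\alpha)/2$.

Let $I_{\omega\alpha}$ be the Holevo quantity of the ensemble that this measurement prepares on the second factor. It equals the mean decrease of the entanglement entropy. The entropy starts at $\ln N$ and stays nonnegative. So for some length $j<k$,

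$$\sum_{\omega,\alpha}p_\omega I_{\omega\alpha}\le\frac{m\ln N}k=\frac{\theta^2\ln N}T. \tag{13}$$

*Variance.* Fix $\omega$ and $\alpha$, and write $\hat K=\hat K_\omega$. Put
$$y_{\omega\alpha}=\langle\hat K,\hat KY_\alpha\rangle,\qquad Y^\circ=Y_\alpha-y_{\omega\alpha},\qquad u_{\omega\alpha}=\|\hat KY^\circ\|_2^2 .$$
Let $\varsigma=\pm1$ be the outcome on the first factor. Let $z$ be the outcome of measuring right multiplication by $Y^\circ$ on the second. Dropping the indices, $z$ has mean $0$ and variance $u$, and

$$\mathbb E[\varsigma z]=\theta\,\langle Y^\circ\hat K,\hat KY^\circ\rangle\ge\theta\,(u-\sqrt{ue}).$$

Holevo's bound and Pinsker's inequality give $I_{\omega\alpha}\ge\frac12{\rm Var}(\mathbb E[\varsigma|z])$. By Cauchy–Schwarz, $\mathbb E[\varsigma z]\le\sqrt{2I_{\omega\alpha}u}$. It follows that

$$u_{\omega\alpha}\le2e_{\omega\alpha}+4I_{\omega\alpha}/\theta^2 .$$

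Take as a frame the columns of the matrices $K_\omega^*$ for words of length $j$, with labels $y_\omega$. By (12) and (13), its cost is

$$N\sum_{\omega,\alpha}p_\omega u_{\omega\alpha}\le\frac{2T}3\|F\|^2+\frac{4N\ln N}T .$$

Choose $T=\sqrt{6N\ln N}/\|F\|$. ∎

### B.2 From a frame to a basis

**Lemma B.2.** *If $Y$ has a labelled frame of cost $\eta$, then*
$${\rm dist}(Y)^2\le2\eta\sum_{j=2}^N\frac1j\le2\eta\ln N .$$

*Proof.* We use induction on $N$, the case $N=1$ being trivial. Discard zero vectors, and replace each label by $y_{l\alpha}=\langle v_l,Y_\alpha v_l\rangle/\|v_l\|^2$. This does not increase the cost, so we may assume that the labels have this form. Then $r_{l\alpha}=(Y_\alpha-y_{l\alpha})v_l$ is orthogonal to $v_l$.

Pick an index $k$ with probability $\|v_k\|^2/N$. Put $v=v_k/\|v_k\|$, $r_\alpha=r_{k\alpha}/\|v_k\|$ and $Q=I-|v\rangle\langle v|$. Then $QY_\alpha v=r_\alpha$. With $\mathsf R_\alpha=\sum_l|r_{l\alpha}\rangle\langle v_l|$, we have

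$$\mathbb E|v\rangle\langle v|=\frac IN,\qquad\mathbb E\sum_\alpha\|r_\alpha\|^2=\frac\eta N,\qquad\mathbb E|r_\alpha\rangle\langle v|=\frac{\mathsf R_\alpha}N. \tag{14}$$

Let $Y'=QYQ$, regarded as a tuple on $v^\perp$. Adjoining $v$ to an optimal basis for $Y'$ shows that

$${\rm dist}(Y)^2\le2\sum_\alpha\|r_\alpha\|^2+{\rm dist}(Y')^2 . \tag{15}$$

The pairs $(Qv_l,y_l)$ form a labelled frame on $v^\perp$, and
$$(Y'_\alpha-y_{l\alpha})Qv_l=Qr_{l\alpha}-\langle v,v_l\rangle r_\alpha .$$
The cost of this frame is therefore

$$\eta'=\sum_{l,\alpha}\|Qr_{l\alpha}\|^2+\sum_\alpha\|r_\alpha\|^2-2\,{\rm Re}\sum_\alpha\langle v,\mathsf R_\alpha^*r_\alpha\rangle .$$

By (14),
$$\mathbb E\,\eta'=\Big(1-\frac1N\Big)\eta+\frac\eta N-\frac2N\|\mathsf R\|^2\le\eta .$$
Apply the induction hypothesis to $Y'$ and take the expectation of (15). ∎

## C Proof of Proposition 3.4

Let $Y$ be a minimizer in (4). Put $\xi=X-Y$, $F=F(Y)$ and $\kappa=\kappa(X)\le1$, so that $\|\xi\|,\|F\|=O(\kappa)$. We keep $D_\alpha$ and $\mathcal L$ from Appendix B, and define

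$$F(g,h)=[Y(g),Y(h)],\qquad T_z=e^{iD(z)}=e^{iY(z)}\,\cdot\,e^{-iY(z)},\qquad\Phi_r=\mathbb E\,T_{rg}.$$

The maps $T_z$ are unitary on Hilbert–Schmidt space, and $\mathbb E\|F(g,h)\|_2^2=\|F\|^2$.

All implied constants are universal. For random matrices, $O(\cdot)$ refers to the norm $(\mathbb E\|\cdot\|_2^2)^{1/2}$. Products of two small factors are bounded using $\|PQ\|_2\le\|P\|_2\|Q\|_2$ and fact 3 of Sec. 2.2. Unlabelled integrals run over $[0,1]$, and $0<s\le1$.

We show that $F$ is controlled by $G(X)$ and $\xi$, and that each spectral component of $\xi$ is controlled by $G(sX)$ at a suitable scale.

### C.1 Identities at the minimizer

The variation of $F_{\alpha\beta}$ in a direction $Z$ is $D_\alpha Z_\beta-D_\beta Z_\alpha$. Stationarity in (4) therefore gives

$$\xi_\beta=\sum_\alpha D_\alpha F_{\alpha\beta}=\mathcal LY_\beta . \tag{16}$$

Thus $X=(1+\mathcal L)Y$, so $\|Y\|\le\|X\|$. Consequently

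$$0\le\mathcal L\le4\|Y\|^2\le4^{k_0}. \tag{17}$$

Since $[D_\beta,D_\alpha]=[F_{\beta\alpha},\,\cdot\,]$ and $F$ is antisymmetric,

$$\sum_\beta D_\beta\xi_\beta=\frac12\sum_{\alpha,\beta}[F_{\beta\alpha},F_{\alpha\beta}]=0 . \tag{18}$$

The Jacobi identity reads $D_\gamma F_{\alpha\beta}=D_\alpha F_{\gamma\beta}-D_\beta F_{\gamma\alpha}$. Summing over $\alpha,\beta,\gamma$, we obtain

$$\begin{aligned}\sum\|D_\gamma F_{\alpha\beta}\|_2^2&=2\sum\langle F_{\alpha\beta},D_\gamma D_\alpha F_{\gamma\beta}\rangle\\&=2\|\xi\|^2+2\sum\langle F_{\alpha\beta},[F_{\gamma\alpha},F_{\gamma\beta}]\rangle\ \le\ 2\|\xi\|^2+4\|F\|^3 .\end{aligned} \tag{19}$$

### C.2 Gaussian averages

For $r\ge0$, Duhamel's formula gives

$$\frac{\partial}{\partial g_\alpha}T_{rg}=ir\,T_{rg}\big(D_\alpha+[P_\alpha,\,\cdot\,]\big),\qquad P_\alpha=\int(T_{-wrg}Y_\alpha-Y_\alpha)\,dw .$$

Here $\|P_\alpha\|_2\le r\|[Y(g),Y_\alpha]\|_2$, so $\mathbb E\|P\|^2\le r^2\|F\|^2$. We draw three consequences.

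**(a)** For any fixed tuple $Z$, integration by parts gives

$$\mathbb E\,T_{rg}Z(g)=ir\,\Phi_r\sum_\alpha D_\alpha Z_\alpha+O(r^2\kappa\|Z\|). \tag{20}$$

**(b)** Integrating by parts in $g_\alpha$ and using (18),
$$\mathbb E[g_\beta T_{rg}\xi(g)]=\Phi_r\xi_\beta+ir\,\mathbb E\Big[g_\beta\,T_{rg}\sum_\alpha[P_\alpha,\xi_\alpha]\Big].$$
By Bessel's inequality, as tuples indexed by $\beta$,

$$\big(\mathbb E[g_\beta T_{rg}\xi(g)]\big)_\beta=\Phi_r\xi+O(r^2\kappa^2). \tag{21}$$

**(c)** In the operator norm on Hilbert–Schmidt space,

$$\|\Phi_t-e^{-t^2\mathcal L/2}\|\le2t^2\|F\| . \tag{22}$$

To see this, integrate by parts in $\frac d{dr}\Phi_r=i\sum_\alpha\mathbb E[g_\alpha T_{rg}]D_\alpha$. The result is $\frac d{dr}\Phi_r=-r\Phi_r\mathcal L+\mathcal E_r$, where for every matrix $Q$

$$\|\mathcal E_rQ\|_2\le2r\,\mathbb E\sum_\alpha\|P_\alpha\|_2\|D_\alpha Q\|_2\le2r^2\|F\|\,\|\mathcal L^{1/2}Q\|_2 .$$

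The derivative in $r$ of $\Phi_re^{-(t^2-r^2)\mathcal L/2}$ is $\mathcal E_re^{-(t^2-r^2)\mathcal L/2}$. Its norm is at most $2r^2\|F\|(t^2-r^2)^{-1/2}$. Integrating over $0<r<t$ gives (22).

### C.3 Expansion of the group commutator

For Hermitian $a,b$, two applications of Duhamel's formula give

$$[e^{ia},e^{ib}]=-\iint e^{ivb}e^{iua}\,[a,b]\,e^{i(1-u)a}e^{i(1-v)b}\,du\,dv . \tag{23}$$

In particular, $\|[e^{ia},e^{ib}]\|\le\|[a,b]\|$ in both the operator and the Hilbert–Schmidt norm. Hence $e^{ivb}e^{ia}e^{i(1-v)b}$ is within $\|[a,b]\|_2$ of $e^{ib}e^{ia}$. Take $a=sY(g)$ and $b=sY(h)$, and multiply (23) on the right by $e^{-ia}e^{-ib}$. This gives

$$I-W_{sY}=s^2\iint T_{vsh}T_{usg}F(g,h)\,du\,dv+O(s^4\kappa^2). \tag{24}$$

Next, put $\eta_g=\int T_{usg}\,\xi(g)\,du$. Then
$$e^{isX(g)}=(I+is\eta_g)\,e^{isY(g)}+O(s^2\kappa^2),$$
and likewise for $h$. Expand the four factors of $W_{sX}$ to first order:

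$$W_{sX}=W_{sY}+is\big[\eta_gW_{sY}+(T_{sg}\eta_h)W_{sY}-W_{sY}(T_{sh}\eta_g)-W_{sY}\eta_h\big]+O(s^2\kappa^2).$$

Inside the bracket we may replace $W_{sY}$ by $I$, since $\|W_{sY}-I\|_2\le s^2\|F(g,h)\|_2$. Together with (24), this yields

$$\begin{aligned}I-W_{sX}={}&s^2\iint T_{vsh}T_{usg}F(g,h)\,du\,dv\\&+is(1-T_{sg})\eta_h-is(1-T_{sh})\eta_g+O(s^2\kappa^2).\end{aligned} \tag{25}$$

### C.4 Bound on $F$

For every matrix $Q$ and $u,v\in[0,1]$,
$$\|(T_{vh}T_{ug}-1)Q\|_2\le\|D(g)Q\|_2+\|D(h)Q\|_2 .$$
The formula for Gaussian fourth moments, with (16) and (19), gives

$$\mathbb E\|D(g)F(g,h)\|_2^2\le\|\xi\|^2+2\sum\|D_\gamma F_{\alpha\beta}\|_2^2\le5\|\xi\|^2+8\|F\|^3 .$$

The same holds for $D(h)$. So (25) at $s=1$ reads $I-W_X=F(g,h)+O(\|\xi\|+\kappa^{3/2})$, and therefore

$$\|F\|\le\sqrt{G(X)}+O(\|\xi\|+\kappa^{3/2}). \tag{26}$$

### C.5 Bound on $\xi$

Average (25) over $g$. By (18) and (20), $\mathbb E_g\,\eta_g=O(s^2\kappa^2)$. By (16), and (20) with $Z_\alpha=[Y_\alpha,Y(h)]$,

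$$\mathbb E_g\,T_{usg}F(g,h)=ius\,\Phi_{us}\,\xi(h)+O(s^2\kappa^2).$$

Applying (23) to $D(g)$ and $D(h)$ shows that $\|[T_{vsh},\Phi_{us}]\|\le2s^2\,\mathbb E_g\|F(g,h)\|_2$. We may therefore exchange these two maps, and obtain

$$\mathbb E_g[I-W_{sX}]=is\Big(1-\Phi_s+s^2\!\int u\,\Phi_{us}\,du\Big)\eta_h+O(s^2\kappa^2).$$

Multiply by $h_\beta$ and average over $h$. Use Bessel's inequality for the error term, (21) for $\eta_h$, and then (22) for each $\Phi_r$. The result is

$$\big(\mathbb E[h_\beta(I-W_{sX})]\big)_\beta=is\,\psi_s(\mathcal L)\,\xi+O(s^2\kappa^2),$$

where

$$\psi_s(\lambda)=\Big(1-e^{-s^2\lambda/2}+s^2\!\int u\,e^{-u^2s^2\lambda/2}\,du\Big)\int e^{-v^2s^2\lambda/2}\,dv .$$

By Bessel's inequality, the tuple on the left has norm at most $\sqrt{G(sX)}$. Hence

$$\|\psi_s(\mathcal L)\xi\|\le\frac{\sqrt{G(sX)}}s+O(s\kappa^2). \tag{27}$$

Let $\lambda\in[0,4^{k_0}]$. Take the smallest $k\ge0$ with $4^{-k}\lambda\le1$, so that $k\le k_0$, and put $s=2^{-k}$.

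- If $k=0$, then $\psi_s(\lambda)\ge1/(2e)$.
- If $k>0$, then $1/4<s^2\lambda\le1$, and $\psi_s(\lambda)\ge(1-e^{-1/8})e^{-1/2}>1/15$.

By (17), it follows that $\sum_{k=0}^{k_0}\psi_{2^{-k}}(\mathcal L)^2\ge1/225$.

Put $\Gamma^2=\sum_{k=0}^{k_0}4^kG(2^{-k}X)$. The errors in (27) decrease geometrically with $k$, so Minkowski's inequality gives

$$\|\xi\|\le15\,\Gamma+O(\kappa^2).$$

Combining this with (26) and $G(X)\le\Gamma^2$, we find a universal $C'$ such that

$$\kappa\le\|\xi\|+\|F\|\le C'\Gamma+C'\kappa^{3/2}.$$

For $\kappa\le\kappa_0:=\min\{1,(2C')^{-2}\}$, the last term is at most $\kappa/2$. Therefore $\Gamma\ge\kappa/(2C')$, which is the claim. ∎
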